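\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xsf}{\mathsf{X}}
\newcommand{\Ysf}{\mathsf{Y}}
\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ct}{ct}

\begin{document}
\title{Generic Random Pairs Are Determined\\ by Their Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The shape function of a pair of finite-valued random variables is a
  convex function of two real variables. In~\cite{Mat26} it was identified,
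  for pairs uniformly supported on homogeneous graphs, with the logarithm
  of the Lebesgue norms of the incidence matrix. We ask whether a pair can
  be recovered from its shape. We prove that it can if both variables take
  at least two values and the distribution satisfies an explicit, open and
  dense genericity condition: every pair with the same shape, on any finite
  alphabets, is then isomorphic to the given one. In particular, the
  Gray--Wyner region of a generic source determines the source. In the
  opposite direction, we find the exact shapes and incidence norms of all
  projective and biaffine planes of sufficiently large order. For either
  kind of plane they depend only on the order, which gives non-isomorphic
  connected homogeneous graphs with the same shape. We also show that the
  shape of a pair is piecewise affine only if its mutual information is
  extractable.
\end{abstract}

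\section{Shape function and the recovery problem}
\label{s:intro}
Let $(X,Y)$ be a pair of random variables with finite alphabets. Matveev and
Romashchenko~\cite{MR26} associate with it the \emph{shape function}
\[
  \Scal(X,Y)(\alpha,\beta)
  :=\max_{W}\big\{\alpha H(X|W)+\beta H(Y|W)-I(X:Y|W)\big\},
\]
where $(\alpha,\beta)\in[0,1]^2$ and $W$ runs over the variables jointly
distributed with $(X,Y)$. The shape can be read from the extension profile
of the pair, and also from its Gray--Wyner rate region~\cite{GW74}.
Matveev~\cite{Mat26} proved that for a pair uniformly supported on a
homogeneous (edge-transitive) bipartite graph with incidence form $M$,
\begin{equation}\label{eq:matveev}
  \Scal(X,Y)(\alpha,\beta)=\log\|M\|_{p,q},
  \qquad 1/p=1-\alpha,\quad 1/q=1-\beta .
\end{equation}

A number of characteristics of a pair are known to be encoded in these
objects. Among them are the entropies, the G\'acs--K\"orner and Wyner common
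informations, the information bottleneck curve and the entanglement,
see~\cite{PP14,LE18,MR26}. In this article we ask how much is lost.
\begin{center}
  \emph{Does the shape determine the pair?}
\end{center}
The shape is a function of two variables whatever the sizes of the
alphabets, and each of its values records only the outcome of an
optimization. Nevertheless, for almost every pair nothing is lost.

Write $P$ for the distribution of $(X,Y)$ on $\Xsf\times\Ysf$ and $P_y$ for
the distribution of $X$ given $Y=y$. We call the pair \emph{generic} if
$|\Xsf|,|\Ysf|\geq2$ and
\begin{enumerate}
\item[(G1)] the numbers $P_y(x)$, $(x,y)\in\Xsf\times\Ysf$, are positive and
  pairwise distinct;
\item[(G2)] the numbers
  $\big|\log\frac{P(x,y)P(x',y')}{P(x,y')P(x',y)}\big|$, indexed by
  two-element subsets $\{x,x'\}\subset\Xsf$ and $\{y,y'\}\subset\Ysf$, are
  positive and pairwise distinct.
\end{enumerate}
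These conditions remove finitely many algebraic hypersurfaces from the
simplex of distributions. Two pairs are \emph{isomorphic} if they differ by
a relabelling of each of the two alphabets. Our main result is the following.

\begin{theoremA}\label{t:generic}
  Let $(X,Y)$ be a generic pair and let $(X',Y')$ be an arbitrary pair of
  finite-valued random variables. If $\Scal(X',Y')=\Scal(X,Y)$, then the two
  pairs are isomorphic. The same conclusion holds if they have the same
  extension profile or the same Gray--Wyner region.
\end{theoremA}

The proof examines the shape near the side $\beta=0$ of the square. There it
differs from an affine function by terms exponentially small in $t=1/\beta$.
We show in Theorem~\ref{t:expansion} that, for $0<\alpha\leq1/3$, these terms
form a complete expansion in exponentials $c^t$ with polynomial
coefficients, and we evaluate the constant terms of all the polynomials. The
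answer involves only the marginal of $Y$ and the Chernoff coefficients
$\sum_xP_y(x)^\alpha P_w(x)^{1-\alpha}$. The expansion needs no genericity,
and its first term already has a consequence. Recall that mutual information
is \emph{extractable} if $H(W|X)=H(W|Y)=I(X:Y|W)=0$ for some $W$.

\begin{theoremA}\label{t:affine}
  The shape of a pair is the maximum of finitely many affine functions if
  and only if the mutual information of the pair is extractable.
\end{theoremA}

In particular, the lower bound $\Scal_{\min}$ of~\cite{MR26,Mat26} is never
equal to the shape when $H(X|Y)$, $H(Y|X)$ and $I(X:Y)$ are all positive.
Such pairs can be rigid only approximately.

The homogeneous graphs of~\eqref{eq:matveev} are far from generic, and for
them recovery can fail even if the graph is connected and no two vertices
have the same neighbors. By a \emph{plane of degree $d$} we mean the
point--line incidence graph of either a projective plane of order $d-1$ or a
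biaffine plane of order $d$, see Section~\ref{s:planes-def}. It has $n$
vertices in each part, where $n=d^2-d+1$ or $n=d^2$, respectively. With
$t=1/\beta$ and $p=1/(1-\alpha)$ put
\[
  N_{d,n}(\alpha,\beta):=\max_{0\leq u\leq1}
  \frac{\big(d^t+(d^2-d)(1+(d-1)u)^t+(n-1-d^2+d)(du)^t\big)^{1/t}}
       {\big(d+(n-d)u^p\big)^{1/p}} .
\]

\begin{theoremA}\label{t:planes}
  There is an absolute constant $d_0$ with the following property. Let
  $(X,Y)$ be uniformly supported on a plane of degree $d\geq d_0$ with
  incidence form $M$. Then for all $\alpha,\beta>0$ with $\alpha+\beta<1$
  \[
    \Scal(X,Y)(\alpha,\beta)=\log\|M\|_{p,q}
    =\log\max\big\{N_{d,n}(\alpha,\beta),\,N_{d,n}(\beta,\alpha)\big\}.
  \]
  Consequently, the shape on the whole square depends only on $d$ and $n$.
  For every sufficiently large $k$ there are two non-isomorphic homogeneous
  planes of degree $2^k$ with the same shape.
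\end{theoremA}

The first assertion does not require the plane to have any symmetry. The
constant $d_0$ given by our proof is very large, and we claim nothing about
small planes.

An incident point and line are a standard example of a pair with
non-extractable mutual information~\cite{Che02}. The spectral bound
of~\cite{MR26} gives the shape of this pair up to $O(\log H(XY))$. Over a
finite field, the norms are known up to constant factors from estimates for
the Radon transform, see~\cite{Koh12}. Equality of shapes requires exact
values, which we obtain by determining the form of all the optimizers.

We know of no earlier work on recovering a pair from its shape or from its
Gray--Wyner region. The closest result in spirit is the theorem of
O'Hara~\cite{OH25} that a finite metric space with rationally independent
distances can be reconstructed from the large-scale expansion of its
magnitude function. In fact, the quantity that appears in our expansion is a
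weighting in the sense of Leinster's theory of magnitude~\cite{Lei13}. We
identify exponents by induction on their size, as O'Hara does. A positivity
argument then excludes competitors that are not generic or have other
alphabets.

Section~\ref{s:prelim} fixes notation and recalls some standard facts. In
Section~\ref{s:expansion} we derive the expansion and prove
Theorem~\ref{t:affine}. Theorem~\ref{t:generic} is proven in
Section~\ref{s:main}. Section~\ref{s:planes}, which depends only on
Section~\ref{s:prelim}, contains the proof of Theorem~\ref{t:planes}.

\section{Notation and recollections}
\label{s:prelim}
\subsection{Notation}
Logarithms are natural. Alphabets contain no letters of probability zero,
and $\nu_y$ is the probability of $Y=y$. Powers of vectors are taken
coordinate-wise. For $\alpha,\beta\in(0,1)$ we always write
\[
  \gamma:=1-\alpha-\beta,\qquad
  p:=\frac1{1-\alpha},\quad q:=\frac1{1-\beta},\qquad
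  s:=\frac1\alpha,\quad t:=\frac1\beta .
\]
Thus $s$ and $t$ are the H\"older conjugates of $p$ and $q$. For a
non-negative matrix $K$ indexed by $\Xsf\times\Ysf$ we set
$fKg:=\sum_{x,y}f(x)K(x,y)g(y)$ and
\[
  \|K\|_{p,q}:=\max_{\|f\|_p=\|g\|_q=1}fKg=\max_{\|f\|_p=1}\|fK\|_t .
\]
A \emph{resonance pair} is a pair of non-negative unit vectors $(f,g)$
attaining the first maximum. By the equality case of H\"older's inequality
it satisfies
\begin{equation}\label{eq:EL}
  Kg=\|K\|_{p,q}\,f^{p-1},\qquad fK=\|K\|_{p,q}\,g^{q-1}.
\end{equation}
These are the fixed point equations of Boyd's power method~\cite{Boy74}. They
show that $\mu(x,y):=f(x)K(x,y)g(y)/\|K\|_{p,q}$ is a distribution with
marginals $f^p$ and $g^q$. We call it a \emph{resonance distribution} of $K$.

\subsection{Entropy and norms}
For a distribution $\mu$ on $\Xsf\times\Ysf$ put
\begin{align*}
  L_{\alpha,\beta}(\mu)
  &:=H_\mu(XY)-(1-\alpha)H_\mu(X)-(1-\beta)H_\mu(Y)\\
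  &\phantom{:}=\alpha H_\mu(X|Y)+\beta H_\mu(Y|X)-\gamma I_\mu(X:Y).
\end{align*}
The shape is the largest average of $L_{\alpha,\beta}$ over the
representations of $P$ as a convex combination of distributions. The next
lemma is a form of the duality between entropy inequalities and norm
inequalities, see~\cite{CC09}.

\begin{lemma}\label{l:duality}
  Let $K\geq0$ have the same support as $P$. If $\mu$ is a distribution on
  this support with marginals $\xi,\eta$, then
  \begin{equation}\label{eq:jensen}
    L_{\alpha,\beta}(\mu)+\Ebb_\mu\log K
    \leq\log\big(\xi^{1-\alpha}K\eta^{1-\beta}\big)\leq\log\|K\|_{p,q},
  \end{equation}
  with equalities for resonance distributions. If $P$ is a convex
  combination of resonance distributions of $K$, then
  $\Scal(X,Y)(\alpha,\beta)=\log\|K\|_{p,q}-\Ebb_P\log K$.
\end{lemma}
\begin{proof}
  The left-hand side of~\eqref{eq:jensen} is
  $\Ebb_\mu\log\big(\xi(x)^{1-\alpha}K(x,y)\eta(y)^{1-\beta}/\mu(x,y)\big)$,
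  and Jensen's inequality applies. For a resonance distribution the argument
  of the logarithm is the constant $\|K\|_{p,q}$. The last assertion follows
  by averaging, since $\Ebb_\mu\log K$ is linear in $\mu$.
\end{proof}

\subsection{Quantities determined by the shape}
For $\alpha+\beta\geq1$ the shape equals $\alpha H(X)+\beta H(Y)-I(X:Y)$,
see~\cite[Proposition 3.4.A]{MR26}. Hence it determines the entropies of the
pair.

The \emph{extension profile} is the set of triples
$\big(H(X|W),H(Y|W),I(X:Y|W)\big)$. It is compact, and it determines the
shape by definition. The \emph{Gray--Wyner region} consists of the triples
$(R_0,R_1,R_2)$ that dominate $\big(I(XY:W),H(X|W),H(Y|W)\big)$ for some $W$.
The minimum of $R_0+(1-\alpha)R_1+(1-\beta)R_2$ over this region is
$H(XY)-\Scal(X,Y)(\alpha,\beta)$. Since the shape vanishes at the origin,
this region also determines it. Thus it suffices to prove
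Theorem~\ref{t:generic} for shapes.

Call a pair \emph{reduced} if the distributions $P_y$ are pairwise distinct,
and \emph{connected} if the bipartite graph formed by the support of $P$ is
connected. Merging the letters $y$ with equal $P_y$ gives a variable
$\bar Y$ such that $(X,\bar Y)$ is reduced and $I(X:Y|\bar Y)=0$. The second
part of the next lemma is a known description of the G\'acs--K\"orner common
information, see~\cite{PP14,LE18}.

\begin{lemma}\label{l:basic}
  \textup{(i)} $\Scal(X,Y)(\alpha,\beta)
  =\Scal(X,\bar Y)(\alpha,\beta)+\beta H(Y|\bar Y)$.

  \textup{(ii)} The shape determines whether the pair is connected.
\end{lemma}
\begin{proof}
  (i) For a given $W$, the expressions maximized in the two shapes differ by
  $H(Y|X\bar YW)-(1-\beta)H(Y|\bar YW)\leq\beta H(Y|\bar Y)$. Equality holds
  if $I(W:Y|X\bar Y)=0$, and every extension of $(X,\bar Y)$ can be realized
  in this way.

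  (ii) For $\alpha=\beta=(1-\gamma)/2$ the quantity
  $\gamma^{-1}\big(\alpha H(X|Y)+\beta H(Y|X)-\Scal(X,Y)(\alpha,\beta)\big)$
  equals
  \[
    \min_W\Big\{I(X:Y|W)
    +\frac{1-\gamma}{2\gamma}\big(I(X:W|Y)+I(Y:W|X)\big)\Big\}.
  \]
  By compactness, as $\gamma\downarrow0$ it tends to the minimum of
  $I(X:Y|W)$ subject to $I(X:W|Y)=I(Y:W|X)=0$. These constraints say that
  $W$ depends on $(X,Y)$ only through the connected component $Z$ containing
  the edge $(X,Y)$. Then $I(X:Y|W)=I(X:Y)-I(Z:W)$, so the limit is
  $I(X:Y)-H(Z)$.
\end{proof}

\section{Expansion of the shape near a side of the square}
\label{s:expansion}
\subsection{Expandable functions}
We call a real function $h(t)$, defined for large $t$, \emph{expandable} if
there are polynomials $h_c$, $c\in(0,1]$, with $h_1$ constant, such that for
every $\varepsilon\in(0,1]$ only finitely many $h_c$ with $c\geq\varepsilon$
are non-zero and
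\[
  h(t)=\sum_{c\geq\varepsilon}h_c(t)\,c^t+o(\varepsilon^t),
  \qquad t\to\infty .
\]
The polynomials are uniquely determined by $h$, and $h_1=\lim h$. If they
all vanish, $h$ is \emph{negligible}. The \emph{series of constant terms} of
$h$ is the formal series
\[
  \ct(h):=\sum_c h_c(0)\,c^t .
\]
Formal series with finitely many terms above each $\varepsilon>0$ form an
algebra. We call $h\geq0$ \emph{regular} if it is negligible or if, for some
$c\in(0,1]$, the function $h/c^t$ is expandable with a positive limit. The
following rules are direct consequences of the definitions and of Taylor's
formula.
\begin{enumerate}
\item[(E1)] If $h$ is a tuple of expandable functions and $A$ is analytic
  near $\lim h$, then $A(h)$ is expandable and $\ct A(h)=A(\ct h)$.
\item[(E2)] If $h$ is expandable and $\lim h=0$, then $th$ is expandable and
  $\ct(th)=0$.
\item[(E3)] If $h\geq0$ is expandable and $\lim h=c\in[0,1]$, then $h^t$ and
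  $h^{t-1}$ are regular, and $\ct(h^t)=c^t$. Indeed, for $c>0$ we have
  $h^t=c^t\exp(t\log(h/c))$, and for $c=0$ both powers are negligible.
\item[(E4)] Sums, products and fixed positive real powers of regular
  functions are regular.
\item[(E5)] If for every $\varepsilon>0$ the function $h$ is within
  $o(\varepsilon^t)$ of an expandable function, then $h$ is expandable.
\end{enumerate}

\subsection{The series of constant terms of the shape}
Let $\Xsf_y$ be the support of $P_y$. For $y,w\in\Ysf$ define the
\emph{Chernoff function}
\[
  C_{yw}(\alpha):=\sum_{x\in\Xsf_y\cap\Xsf_w}P_y(x)^\alpha P_w(x)^{1-\alpha}.
\]
It is an entire function of $\alpha$, and $C_{ww}=1$. If the pair is reduced
and $0<\alpha<1$, then $0\leq C_{yw}(\alpha)<1$ for $y\neq w$ by H\"older's
inequality. Hence the system
\begin{equation}\label{eq:weighting}
  \sum_{y\in\Ysf}\omega_y\,C_{yw}(\alpha)^t=1,\qquad w\in\Ysf,
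\end{equation}
has a unique solution in formal series. Following~\cite{Lei13}, we call
$(\omega_y)$ the \emph{weighting}.

\begin{theorem}\label{t:expansion}
  Let $(X,Y)$ be a reduced pair and $0<\alpha\leq1/3$. Then the function
  \[
    \Phi(t):=t\,\big(\Scal(X,Y)(\alpha,1/t)-\alpha H(X|Y)\big)
  \]
  is expandable, and
  \[
    \ct(\Phi)=-\sum_{y\in\Ysf}\nu_y\log\omega_y .
  \]
\end{theorem}

In particular $\lim\Phi=0$. In terms of $z_{yw}:=C_{yw}(\alpha)^t$,
$y\neq w$, we have
\begin{equation}\label{eq:first-order}
  \ct(\Phi)=\sum_{y\neq w}\nu_w\,z_{yw}
  +(\text{monomials of degree at least two in the }z_{yw}).
\end{equation}

\subsubsection{Proof of Theorem~\ref{t:expansion}}
For large $t$ we construct a matrix $K$ of norm one with one resonance
distribution near each conditional distribution $(X,Y|Y=w)$, in such a way
that $P$ is a mixture of these. Lemma~\ref{l:duality} then evaluates the
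shape. The number $s=1/\alpha\geq3$ is fixed, and implicit constants may
depend on $P$ and $\alpha$.

\paragraph{Step 1. A system not involving $t$.}
The parameters of the system are a matrix $E=(E_{yw})$ close to the identity
$\mathrm{Id}$ and small numbers $\theta_w(x)$, $x\notin\Xsf_w$. The unknowns
are numbers $u_y,\lambda_y$ and vectors $a_y\in\mathbb{R}^{\Xsf}$ vanishing
outside $\Xsf_y$. Put
\[
  b_w:=\sum_yu_yE_{yw}\,a_y,
  \qquad
  f_w(x):=
  \begin{cases}
    b_w(x)^{s-1},&x\in\Xsf_w,\\
    \theta_w(x),&x\notin\Xsf_w .
  \end{cases}
\]
The equations, for $y\in\Ysf$ and $x\in\Xsf_y$, are
\begin{equation}\label{eq:system}
  \|a_y\|_s^s=1,\qquad
  \ip{b_y}{f_y}=1,\qquad
  P(x,y)=\sum_w\lambda_w\,u_yE_{yw}\,a_y(x)f_w(x).
\end{equation}
At the base point $(E,\theta)=(\mathrm{Id},0)$ they read
\[
  \|a_y\|_s^s=1,\qquad u_y^s\|a_y\|_s^s=1,\qquad
  P(x,y)=\lambda_yu_y^s\,a_y(x)^s,
\]
and have the solution $u_y=1$, $\lambda_y=\nu_y$, $a_y=P_y^\alpha$. This
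solution is non-degenerate. Indeed, for a vector in the kernel of the
linearization the first two equations give $\dot u_y=0$. The third, summed
over $x$, gives $\dot\lambda_y=0$, and then $\dot a_y=0$. By the implicit
function theorem, \eqref{eq:system} has a solution analytic in $(E,\theta)$
near the base point, with $u_y,\lambda_y>0$ and with $a_y>0$ on $\Xsf_y$.

The functions $\Gamma_{yw}(E,\theta):=\ip{a_y}{f_w}$ are analytic and equal
$C_{yw}(\alpha)$ at the base point. The differential of $\Gamma_{ww}$ at the
base point is
\[
  \ip{a_w^{s-1}}{\dot a_w}+(s-1)\ip{a_w^{s-1}}{\dot b_w}=0 .
\]
Here the two summands vanish by the first two equations
in~\eqref{eq:system}; note that at the base point both $b_w$ and $f_w$ are
zero outside $\Xsf_w$.

\paragraph{Step 2. Choice of the parameters.}
Fix $\rho\in(0,1)$ with $C_{yw}(\alpha)<\rho^2$ for all $y\neq w$. Let $B_t$
be the set of $(E,\theta)$ with non-negative entries that differ from those
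of the base point by at most $\rho^t$. Consider the map
\[
  T_t(E,\theta):=\Big(\big(\Gamma_{yw}^{\,t-1}\big)_{y,w},\;
  \big(b_w(x)^{s-1}\big)_{w,\,x\notin\Xsf_w}\Big).
\]
For large $t$ the following bounds hold on $B_t$. For $y\neq w$ we have
$0\leq\Gamma_{yw}\leq\rho^2$. On the diagonal
$\Gamma_{ww}=1+O(\rho^{2t})$, with differential $O(\rho^t)$. Outside
$\Xsf_w$ we have $0\leq b_w=O(\rho^t)$. Since $s\geq3$, it follows that $T_t$
maps $B_t$ into itself with Lipschitz constant $O(t\rho^t)$. It has a fixed
point, whose distance to the $j$th iterate of the base point is
$O\big((t\rho^t)^j\big)$ for each fixed $j$.

By induction, using (E1), (E3) and (E4), the entries of each iterate are
regular functions of $t$. By (E5), the entries of the fixed point are
expandable. From now on all quantities are evaluated at the fixed point. Then
$u_y$, $a_y(x)$ and $\Gamma_{yw}$ are expandable, with limits $1$,
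$P_y(x)^\alpha$ and $C_{yw}(\alpha)$.

\paragraph{Step 3. The matrix and its norm.}
We now have $E_{yw}=\Gamma_{yw}^{t-1}$, and $f_w=b_w^{s-1}$ on all of $\Xsf$.
Therefore $\|f_w\|_p^p=\ip{b_w}{f_w}=1$ and
\begin{equation}\label{eq:true-weighting}
  \sum_yu_y\,\Gamma_{yw}^{\,t}=\ip{b_w}{f_w}=1 .
\end{equation}
Define $K(x,y):=u_y^{1/t}a_y(x)$. For $f\geq0$ we have
$\|fK\|_t^t=\sum_yu_y\ip{a_y}{f}^t$, so $\|f_wK\|_t=1$ for every $w$. We
claim that $\|K\|_{p,q}=1$ for large $t$.

Let $(f,g)$ be a resonance pair. Since $\|fK\|_t\geq1$, some $w$ satisfies
$\ip{a_w}{f}\geq(2|\Ysf|)^{-1/t}$. By compactness and the equality case of
H\"older's inequality, $f$ is within $o(1)$ of $P_w^{1-\alpha}$. So is $f_w$.
By~\eqref{eq:EL}, $f$ is a fixed point of the map that sends $\phi$ to the
$\ell^p$-normalization of
\[
  \Big(a_w+\sum_{y\neq w}\frac{u_y}{u_w}
  \Big(\frac{\ip{a_y}{\phi}}{\ip{a_w}{\phi}}\Big)^{t-1}a_y\Big)^{s-1}.
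\]
By construction $f_w$ is a fixed point as well. For non-negative $\phi$ in a
small fixed ball around $P_w^{1-\alpha}$ and for large $t$, the ratios of
scalar products are at most $\rho$. The map has Lipschitz constant
$O(t\rho^t)$ there. Hence $f=f_w$, which proves the claim.

It follows that $\big(f_w,(f_wK)^{t-1}\big)$ is a resonance pair for every
$w$. Its resonance distribution is $u_yE_{yw}a_y(x)f_w(x)$, and
by~\eqref{eq:system} $P$ is the mixture of these with weights $\lambda_w$.

\paragraph{Step 4. Constant terms.}
Lemma~\ref{l:duality} gives $\Scal(X,Y)(\alpha,1/t)=-\Ebb_P\log K$, that is,
\[
  \Phi(t)=-\sum_y\nu_y\log u_y
  -t\cdot\Ebb_P\log\frac{a_y(x)}{P_y(x)^\alpha}.
\]
By (E1) and (E2) the function $\Phi$ is expandable and
$\ct(\Phi)=-\sum_y\nu_y\log\ct(u_y)$. Applying $\ct$
to~\eqref{eq:true-weighting} and using (E3), we see that the series
$\ct(u_y)$ solve~\eqref{eq:weighting}. Thus $\ct(u_y)=\omega_y$.\qed

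\subsubsection{Proof of Theorem~\ref{t:affine}}
If mutual information is extractable, the shape is the maximum of two affine
functions by~\cite[Theorem A]{MR26}. Conversely, suppose that the shape is a
maximum of finitely many affine functions. By Lemma~\ref{l:basic} the same is
true of the shape of $(X,\bar Y)$. For this reduced pair and $\alpha=1/3$,
the function $\Phi$ is affine for large $t$ and tends to zero, so
$\ct(\Phi)=0$. If the largest number $c$ among the $C_{yw}(\alpha)$,
$y\neq w$, were positive, then $c^t$ would have a positive coefficient
in~\eqref{eq:first-order}. Hence the distributions of $X$ given the different
values of $\bar Y$ have disjoint supports. So $\bar Y$ is a function of $X$
as well as of $Y$, and $I(X:Y|\bar Y)=0$.\qed

\section{Proof of the main theorem}
\label{s:main}
\subsection{Chernoff functions of a generic pair}
For a pair with full support put $\ell_{yw}:=\log(P_y/P_w)$. Then
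\[
  C_{yw}(\alpha)=\sum_xP_w(x)\,e^{\alpha\ell_{yw}(x)},
  \qquad C_{yw}(0)=C_{yw}(1)=1 .
\]
Thus $C_{yw}$ determines the distribution of $\ell_{yw}$ under $P_w$. The
numbers in (G2) are the differences $|\ell_{yw}(x)-\ell_{yw}(x')|$. In
particular, for a generic pair $\ell_{yw}$ is injective whenever $y\neq w$.

\begin{lemma}\label{l:independent}
  For a generic pair, the functions $C_{yw}$, indexed by ordered pairs
  $y\neq w$, are multiplicatively independent.
\end{lemma}
\begin{proof}
  Suppose that $\prod C_{yw}^{k_{yw}}=1$ with integers $k_{yw}$ that are not
  all zero. Let $\tau_{yw}>0$ be the gap between the two largest values of
  $\ell_{yw}$.

  If $|\Xsf|\geq3$, the numbers $\tau_{yw}$ are pairwise distinct by (G2).
  This includes $\tau_{yw}\neq\tau_{wy}$, because these two gaps come from
  different two-element subsets of $\Xsf$. As $\alpha\to+\infty$, the
  function $\log C_{yw}$ is an affine function plus
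  $(r_{yw}+o(1))e^{-\tau_{yw}\alpha}$ with $r_{yw}>0$. In the relation
  $\sum k_{yw}\log C_{yw}=0$ the affine parts must cancel. The remaining term
  with the smallest $\tau_{yw}$ cannot cancel, a contradiction.

  If $|\Xsf|=2$, then $\tau_{yw}=\tau_{wy}$ and
  $C_{yw}=Ae^{B\alpha}(e^{\tau_{yw}\alpha}+r_{yw})$ with $A,r_{yw}>0$ and
  real $B$. The imaginary parts of its zeros are the odd multiples of
  $\pi/\tau_{yw}$. Take the set $\{y,w\}$ with the largest gap $\tau$ among
  those present in the relation. By (G2), no factor other than $C_{yw}$ and
  $C_{wy}$ has a zero with imaginary part $\pi/\tau$. Hence these two have a
  common zero, and $r_{yw}=r_{wy}$. Their quotient is then of the form
  $Ae^{B\alpha}$ and equals $1$ at $0$ and at $1$. So $C_{yw}=C_{wy}$.
  Comparing coefficients, we find that $P_w$ and $P_y$ take the same values,
  contrary to (G1).
\end{proof}

\subsection{Proof of Theorem~\ref{t:generic}}
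Primed symbols refer to $(X',Y')$. Put $n:=|\Ysf|$ and $n':=|\Ysf'|$. The
pair $(X,Y)$ is connected and reduced. The two pairs have the same entropies,
and hence the same function $\Phi$. By Lemma~\ref{l:basic} and
Theorem~\ref{t:expansion}, the pair $(X',Y')$ is connected and
$H(Y'|\bar Y')=\lim\Phi=0$, so it is also reduced. Therefore for every
$\alpha\in(0,1/3]$
\begin{equation}\label{eq:same}
  -\sum_{y\in\Ysf'}\nu'_y\log\omega'_y=-\sum_{y\in\Ysf}\nu_y\log\omega_y .
\end{equation}
The right-hand side is not zero, so $n'\geq2$.

\paragraph{Step 1. Every non-zero $C'_{yw}$ is a product of Chernoff
functions of $(X,Y)$.}
There are countably many finite products of Chernoff functions of the two
pairs, and they are analytic. Fix $\alpha\in(0,1/3]$ at which any two
products that differ as functions take different values. Let $\mathcal M$ be
the multiplicative monoid generated by the numbers $C_{yw}(\alpha)$,
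$y\neq w$. By Lemma~\ref{l:independent} it is free. So the formal series in
$c^t$, $c\in\mathcal M$, are the power series in the independent variables
$z_{yw}=C_{yw}(\alpha)^t$.

Suppose that some non-zero $C'_{yw}(\alpha)$, $y\neq w$, lies outside
$\mathcal M$, and let $c$ be the largest such number. It is not a product of
two or more off-diagonal numbers $C'_{yw}(\alpha)$, since the factors would
be larger than $c$ and would lie in $\mathcal M$. By~\eqref{eq:first-order},
the coefficient of $c^t$ on the left of~\eqref{eq:same} is positive. On the
right it is zero, a contradiction.

Thus each non-zero $C'_{yw}$, $y\neq w$, is a product of off-diagonal
Chernoff functions of $(X,Y)$. Denote the number of factors by
$e_{yw}\geq1$.

\paragraph{Step 2. Each product has one factor.}
Substitute the same variable $z$ for all $z_{yw}$ in~\eqref{eq:same}. The
weighting of $(X,Y)$ becomes the constant vector $1/(1+(n-1)z)$. The
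weighting of $(X',Y')$ becomes the vector of rational functions $v_y(z)$ with
$v_y(0)=1$ and
\begin{equation}\label{eq:v}
  v_w(z)+\sum_{y\neq w,\;C'_{yw}\neq0}z^{e_{yw}}\,v_y(z)=1,
  \qquad w\in\Ysf'.
\end{equation}
Near $z=0$ we obtain
\begin{equation}\label{eq:vlog}
  -\sum_{y\in\Ysf'}\nu'_y\log v_y(z)=\log\big(1+(n-1)z\big).
\end{equation}

Let $[0,z_0)$ be the maximal interval on which all $v_y$ are finite and
positive. On this interval~\eqref{eq:vlog} holds by analyticity,
and~\eqref{eq:v} gives $v_y\leq1$. All summands on the left
of~\eqref{eq:vlog} are then non-negative, so
\[
  \big(1+(n-1)z\big)^{-1/\nu'_y}\leq v_y(z)\leq1 .
\]
No $v_y$ can therefore have a zero or a pole at a finite $z_0$. Hence
$z_0=\infty$.

Put $e_y:=\max\{e_{yw}:w\neq y,\ C'_{yw}\neq0\}$. This set is non-empty
because $(X',Y')$ is connected and $n'\geq2$. By~\eqref{eq:v} and positivity,
$v_y(z)\leq z^{-e_y}$ for all $z>0$. Letting $z\to\infty$ in~\eqref{eq:vlog}
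we get $\sum_y\nu'_ye_y\leq1$. Hence all $e_{yw}$ are equal to one.

In particular, if the supports of $P'_y$ and $P'_w$ intersect, then
$C'_{yw}(0)=C'_{yw}(1)=1$, which means that the supports coincide. By
connectedness, $P'$ has full support. Now~\eqref{eq:v} gives
$v_y=1/(1+(n'-1)z)$, and~\eqref{eq:vlog} gives $n'=n$.

\paragraph{Step 3. Assembling the distribution.}
Compare the terms of degree one in~\eqref{eq:same}. The right-hand side
contains all $n(n-1)$ variables, and the left-hand side is a sum of $n(n-1)$
terms. So there is a bijection $(y',w')\mapsto(y,w)$ between the ordered
pairs of distinct letters of $\Ysf'$ and of $\Ysf$ such that
\[
  C'_{y'w'}=C_{yw}\qquad\text{and}\qquad\nu'_{w'}=\nu_w .
\]
Since $\ell_{yw}$ is injective, the first equality provides a map
$\sigma:\Xsf'\to\Xsf$, depending on $(y',w')$, that pushes $P'_{w'}$ forward
to $P_w$ and satisfies $\ell'_{y'w'}=\ell_{yw}\circ\sigma$. Hence
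$H(P'_{w'})\geq H(P_w)$, with equality only if $\sigma$ is a bijection.
Multiplying by $\nu'_{w'}=\nu_w$ and summing over the ordered pairs gives
\[
  (n-1)\,H(X'|Y')\geq(n-1)\,H(X|Y).
\]
The two sides are equal, so every $\sigma$ is a bijection. Consequently
\begin{equation}\label{eq:two-columns}
  P'_{w'}=P_w\circ\sigma\qquad\text{and}\qquad P'_{y'}=P_y\circ\sigma .
\end{equation}

By (G1), each number $P'_{w'}(x')$ equals $P_w(x)$ for exactly one $(x,w)$.
By~\eqref{eq:two-columns}, $w$ depends only on $w'$, the letter $x$ depends
only on $x'$, and both dependences are bijective. Since $\nu'_{w'}=\nu_w$,
these two bijections carry $P'$ to $P$.\qed

\section{Shapes and norms of finite planes}
\label{s:planes}
\subsection{Planes}
\label{s:planes-def}
A \emph{biaffine plane of order $d$} is obtained from a projective plane of
order $d$ by choosing an incident point and line, and deleting all points on
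the line and all lines through the point. Its $d^2$ lines fall into $d$
parallel classes of size $d$. Each point lies on one line of each class, and
lines of different classes meet exactly once. The same holds with points and
lines interchanged.

Let $\Xsf$ and $\Ysf$ be the points and the lines of a plane of degree $d$,
and write $x\sim y$ for incidence. The graph is $d$-regular, and two distinct
vertices have at most one common neighbor. Counting common neighbors shows
that the eigenvalues of $M^{\mathsf T}M$ on the vectors with sum zero are
$d-1$ in the projective case, and $d$ or $0$ in the biaffine case. This gives
the expander mixing inequality
\begin{equation}\label{eq:mixing}
  \phi M\psi\leq\frac dn\|\phi\|_1\|\psi\|_1
  +\sqrt d\,\|\phi^\circ\|_2\|\psi^\circ\|_2,
\end{equation}
where $\phi^\circ$ is $\phi$ minus its mean.

\subsection{Resonance pairs of planes}
We call a vector in $\mathbb{R}^{\Xsf}$ \emph{radial} if it is a positive
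multiple of a vector equal to $1$ on the points of some line and to a
constant $u\in[0,1]$ elsewhere. Radial vectors in $\mathbb{R}^{\Ysf}$ are
defined dually.

\begin{proposition}\label{p:radial}
  There is an absolute constant $d_0$ such that for every plane of degree
  $d\geq d_0$, all $\alpha,\beta,\gamma>0$, and every resonance pair $(f,g)$
  of $M$, at least one of $f$ and $g$ is radial.
\end{proposition}

The main issue is uniformity in $(\alpha,\beta)$ up to the boundary of the
triangle. It rests on the observation that a resonance distribution for any
exponents is nearly optimal at the single point $(1/3,1/3)$.

\subsubsection{Proof of Proposition~\ref{p:radial}}
Throughout the proof $d$ is large. The symbols $O(\cdot)$ and $o(\cdot)$
refer to $d\to\infty$ and are uniform in the plane, the exponents and the
resonance pair.

Put $\Lambda:=\|M\|_{p,q}$ and $\epsilon:=\min\{\alpha,\beta,\gamma\}$. Let
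$\mu$ be the resonance distribution, with marginals $\xi=f^p$ and $\eta=g^q$.
Equations~\eqref{eq:EL} read
\begin{equation}\label{eq:ELplane}
  \Lambda\,\xi(x)^\alpha=\sum_{y\sim x}\eta(y)^{1-\beta},
  \qquad
  \Lambda\,\eta(y)^\beta=\sum_{x\sim y}\xi(x)^{1-\alpha}.
\end{equation}
Introduce the non-negative numbers
\[
  a:=\log d-H_\mu(X|Y),\qquad b:=\log d-H_\mu(Y|X),\qquad c:=I_\mu(X:Y).
\]
By Lemma~\ref{l:duality},
$\log\Lambda=L_{\alpha,\beta}(\mu)
=(\alpha+\beta)\log d-(\alpha a+\beta b+\gamma c)$,
and $\mu$ maximizes $L_{\alpha,\beta}$ among the distributions on edges.
Compare it with the uniform distributions on the edges at one point, on the
edges at one line, and on all edges. We get
\begin{equation}\label{eq:compare}
  \alpha a+\beta b+\gamma c
  \leq\min\Big\{\alpha\log d,\ \beta\log d,\ \gamma\log\frac nd\Big\}
  \leq\epsilon\log d .
\end{equation}
In particular
$\Lambda\geq d^{\alpha+\beta-\epsilon}\geq\max\{d^\alpha,d^\beta\}$. Hence for
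$0\leq m\leq1$
\begin{equation}\label{eq:soft}
  \big(\Lambda^{-1}d^\beta m^{1-\beta}\big)^{1/\alpha}
  \leq d^{-1+\epsilon/\alpha}m^{1+\gamma/\alpha}
  \leq\frac md\,(dm)^{\epsilon/\alpha}\leq m^2+\frac md,
\end{equation}
and the same holds with $\alpha$ and $\beta$ interchanged.

\paragraph{Step 1. Three cases.}
Put $\delta:=d^{-1/25}$. We show that one of the following holds:
\begin{enumerate}
\item[(I)] $\|\xi-1/n\|_1\leq\delta$ and $\|\eta-1/n\|_1\leq\delta$;
\item[(II)] $\eta(y_0)\geq1-\delta$ for some line $y_0$, and
  $\max\xi\leq\delta$;
\item[(III)] the statement dual to (II).
\end{enumerate}

By~\eqref{eq:compare} we have $a+b+c\leq\log d$, that is,
$L_{1/3,1/3}(\mu)\geq\frac13\log d$. By~\eqref{eq:jensen},
\begin{equation}\label{eq:apex}
  \sum_{x\sim y}\xi(x)^{2/3}\eta(y)^{2/3}\geq d^{1/3}.
\end{equation}
Let $\Xsf_1$ and $\Ysf_1$ consist of the points and the lines of mass greater
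than $d^{-3/4}$. Let $\Xsf_2$ consist of the other points lying on a line of
$\Ysf_1$, and let $\Xsf_3$ consist of the remaining points. Put
\[
  \xi_1:=\Big(\sum_{\Xsf_1}\xi^2\Big)^{1/2},\qquad
  \xi_2:=\xi(\Xsf_2),\qquad
  \xi_3:=\Big(n^{-1/3}\sum_{\Xsf_3}\xi^{2/3}\Big)^{3/2}.
\]
Define $\Ysf_2$, $\Ysf_3$ and $\eta_i$ dually. Then $\xi_i\leq\xi(\Xsf_i)$,
so $\sum\xi_i\leq1$, and likewise $\sum\eta_i\leq1$.

Three lines that are not all equal have at most one common point. Also
$\big(\sum_{\Ysf_1}\eta^{2/3}\big)^3\leq|\Ysf_1|\leq d^{3/4}$. So for every
$\Asf\subset\Xsf$
\[
  \sum_{x\in\Asf}\Big(\sum_{y\in\Ysf_1,\,y\sim x}\eta(y)^{2/3}\Big)^3
  \leq\min\{d,|\Asf|\}\,\eta_1^2+d^{3/4}.
\]
By H\"older's inequality, the edges between $\Xsf_1$ and $\Ysf_1$ contribute
$O(d^{1/4})$ to~\eqref{eq:apex}. Those between $\Xsf_2$ and $\Ysf_1$
contribute at most $d^{1/3}(\xi_2\eta_1)^{2/3}+d^{1/4}$, and dually for
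$\Xsf_1$ and $\Ysf_2$.

The remaining edges avoid $\Xsf_1\cup\Ysf_1$, and we apply~\eqref{eq:mixing}
to them. Its second term is at most $d^{1/4}$, because
$\sum_{x\notin\Xsf_1}\xi(x)^{4/3}\leq d^{-1/4}$. In its first term we use
$\sum_{\Xsf_2}\xi^{2/3}\leq|\Xsf_2|^{1/3}\leq d^{7/12}$. Altogether, after
division by $d^{1/3}$,
\[
  (\xi_2\eta_1)^{2/3}+(\xi_1\eta_2)^{2/3}+(\xi_3\eta_3)^{2/3}
  \geq1-O(d^{-1/12}).
\]
By the Cauchy--Schwarz inequality, the square roots of the three products sum
to at most one. So one of the products, and with it both of its factors, is
$1-O(d^{-1/12})$.

For the first product this gives (II), since $\max\eta\geq\eta_1^2$ and
$\max\xi\leq\max\{d^{-3/4},1-\xi_2\}$. The second product gives (III). For
the third, average the inequality
$\frac13+\frac23r-r^{2/3}\geq\frac13(\sqrt r-1)^2$ over the values
$r=n\xi(x)$. This gives $\|\sqrt\xi-n^{-1/2}\|_2^2=O(d^{-1/12})$, whence
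$\|\xi-1/n\|_1=O(d^{-1/24})$. The same holds for $\eta$, and we obtain (I).

\medskip
By duality it suffices to treat case (I) with $\alpha\geq\beta$ and case
(II). In case (I) we have $c\geq H_\mu(X)-\log d\geq(1-o(1))\log d$. In case
(II) we have $b\geq\log d-H_\mu(Y)\geq(1-o(1))\log d$. Thus~\eqref{eq:compare}
yields
\begin{equation}\label{eq:exponents}
  \gamma\leq(1+o(1))\,\epsilon\ \text{ in case (I)},
  \qquad
  \beta\leq(1+o(1))\,\epsilon\ \text{ in case (II)}.
\end{equation}
In both cases $\beta\leq(1+o(1))\alpha$. In case (I), moreover,
$\alpha\geq1/3-o(1)$.

\paragraph{Step 2. A pointwise bound.}
In case (I) let $y_*$ be a line of largest mass, and put $\sigma:=1$. In case
(II) let $y_*$ have the largest mass among the lines other than $y_0$, and
put $\sigma:=\delta$. Write $\eta_*:=\eta(y_*)$, so that $\eta_*\leq2\delta$.
We prove that
\begin{equation}\label{eq:sup}
  \eta_*\leq\sigma\,d^{-2+o(1)}\qquad\text{if }\alpha\geq1/200 .
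\end{equation}

For $0<r\leq1$ put
$R_r:=d^{1-1/r}\big(\sum_{x\sim y_*}\xi(x)^r\big)^{1/r}$. This is
non-decreasing in $r$ and at most one. Write $R:=R_{2/3}$. We first check
that
\begin{equation}\label{eq:etaR}
  \eta_*\leq d^{o(1)}\big(R^2+R/d\big).
\end{equation}
If $\tau:=\max\{\alpha,\beta\}\leq1/3$, then by~\eqref{eq:ELplane} and
H\"older's inequality
\[
  \eta_*^\tau\leq\eta_*^\beta\leq d^{-\tau}\sum_{x\sim y_*}\xi(x)^{1-\tau}
  \leq d^{-\tau}\Big(\sum_{x\sim y_*}\xi(x)^{2/3}\Big)^{3\tau}=R^{2\tau}.
\]
Otherwise $\alpha\geq1/3-o(1)$. Since $R_r\leq d^{3/2-1/r}R$ for $r\geq2/3$,
we then have $R_{1-\alpha}\leq d^{o(1)}R$. Also
$\Lambda\eta_*^\beta=d^\alpha R_{1-\alpha}^{1-\alpha}$, so the dual form
of~\eqref{eq:soft} gives~\eqref{eq:etaR}.

For $x\sim y_*$ let $m_x$ be the total mass of the lines through $x$ other
than $y_*$ and, in case (II), other than $y_0$. These sets of lines are
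disjoint for different $x$, and $m_x\leq d\eta_*$. Put $\iota_x:=1$ if we are
in case (II) and $x\sim y_0$, and $\iota_x:=0$ otherwise. At most one
$\iota_x$ is non-zero. By~\eqref{eq:ELplane} and H\"older's inequality,
$\Lambda\xi(x)^\alpha\leq\iota_x+\eta_*^{1-\beta}+d^\beta m_x^{1-\beta}$.
Using~\eqref{eq:soft}, $\Lambda\geq d^\alpha$ and $1-\beta\geq\alpha$, we get
\[
  \xi(x)\leq3^{200}\Big(\frac{\iota_x+\eta_*+m_x}{d}+m_x^2\Big).
\]
Therefore
\[
  R=O\Big(d^{-3/2}+\eta_*+\frac1d\sum_xm_x
  +d^{-1/2}\Big(\sum_xm_x^{4/3}\Big)^{3/2}\Big).
\]
In case (II) we have $\sum m_x\leq\delta$, so
$\sum m_x^{4/3}\leq\delta(d\eta_*)^{1/3}$. In case (I) we have
$\sum m_x\leq1$ and $m_x\leq d/n+m'_x$, where $m'_x$ is the sum of
$(\eta(y)-1/n)_+$ over the same lines. Here $\sum m'_x\leq\delta$ and
$m'_x\leq d\eta_*$, so
$\sum m_x^{4/3}=O\big(d^{-1/3}+\delta(d\eta_*)^{1/3}\big)$. In both cases
$R=O\big(\sigma/d+\sqrt{\delta\eta_*}\big)$. Now~\eqref{eq:etaR} becomes
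\[
  \eta_*\leq d^{o(1)}
  \big(\sigma/d^2+\delta\eta_*+\sqrt{\delta\eta_*}/d\big).
\]
The middle term is absorbed by the left-hand side, and $\delta\leq\sigma$.
This proves~\eqref{eq:sup}.

\paragraph{Step 3. In case (I) the vectors are constant.}
By~\eqref{eq:sup}, $n\eta\leq d^{o(1)}$ everywhere. The lines through any
point then have total mass at most $d^{-1+o(1)}$. So~\eqref{eq:ELplane},
H\"older's inequality and~\eqref{eq:soft} give $n\xi\leq d^{o(1)}$. Put
\[
  D_X:=\log n-H_\mu(X),\quad D_Y:=\log n-H_\mu(Y),\quad
  D:=\log(nd)-H_\mu(XY),
\]
and $\Delta:=\log(n/d)-c=D_X+D_Y-D$. Then $a=D-D_Y$ and $b=D-D_X$. Hence
$D_X,D_Y\leq D$ and $a+b=D-\Delta$.

The inequality $r\log r-r+1\geq(r-1)^2/(2\max\{r,1\})$, applied to
$r=n\xi(x)$, gives $n\|\xi^\circ\|_2^2\leq d^{o(1)}D_X$. Likewise
$n\|\eta^\circ\|_2^2\leq d^{o(1)}D_Y$. By Jensen's inequality
$c\geq-\log(\xi M\eta)$, and~\eqref{eq:mixing} yields
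\[
  \Delta\leq\log\Big(\frac nd\,\xi M\eta\Big)\leq d^{-1/2+o(1)}D .
\]
On the other hand, $\epsilon(a+b)\leq\gamma\Delta$ by~\eqref{eq:compare}, and
$\gamma\leq2\epsilon$ by~\eqref{eq:exponents}. So $D\leq3\Delta$. Therefore
$D=0$, and $f$ is constant.

\paragraph{Step 4. In case (II) the lines other than $y_0$ are very light.}
By~\eqref{eq:exponents} we have $t\geq3-o(1)$, $s\leq2t$ and
\[
  Q:=(s-1)(t-2)
  =\Big(1+\frac\gamma\beta\Big)\Big(1+\frac{\gamma-\beta}\alpha\Big)
  \geq2-o(1).
\]
Put $v:=(\eta_*/\eta(y_0))^\beta<1$. We show that $v<3/d$.

The points off $y_0$ have total mass at most $\delta$, so the points of $y_*$
have total mass at most $2\delta$. By~\eqref{eq:ELplane} and H\"older's
inequality, $\eta_*^\beta\leq(2\delta)^{1-\alpha}$. Hence
\begin{equation}\label{eq:vsmall}
  v\leq2d^{-1/50}\qquad\text{if }s\geq2 .
\end{equation}
For $\alpha<1/200$ we have $t\geq199$, and~\eqref{eq:vsmall} gives
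$v^t\leq d^{-3}$. For the other $\alpha$ we have~\eqref{eq:sup}. So in all
cases $v^t\leq d^{-2.03}$. Since $1-1/2.03>0.507$, it follows that
\[
  \zeta:=d\,v^{t-1}\leq v^{0.507(t-2)},
  \qquad
  \varphi:=\zeta^{s-1}\leq v^{0.507Q}\leq v^{1.01}.
\]
Moreover $s\zeta=o(1)$. For $s\leq2$ this follows from $v^t\leq d^{-2}$, and
for $s\geq2$ from~\eqref{eq:vsmall} and $s\leq2t$. Consequently
\begin{equation}\label{eq:two}
  (1+\zeta)^{s-1}+\zeta^{s-1}\leq2 .
\end{equation}
Indeed, for $s\leq2$ this holds by concavity as $\zeta\leq1/2$, and for
$s\geq2$ the left-hand side is $1+o(1)$.

Rescale $f$ and $g$ so that $g(y_0)=1$ and equations~\eqref{eq:EL} take the
form
\[
  f=(Mg)^{s-1},\qquad h:=fM,\qquad g=\big(h/h(y_0)\big)^{t-1}.
\]
Then $v=\max_{y\neq y_0}h(y)/h(y_0)$. For a point $x$ put
$\Sigma(x):=\sum_{y\sim x,\,y\neq y_0}g(y)\leq\zeta$. Off $y_0$ we have
$f=\Sigma^{s-1}\leq\varphi$. On $y_0$ we have $f=(1+\Sigma)^{s-1}$, so
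$1\leq f\leq2-\varphi$ by~\eqref{eq:two}. Thus $h(y_0)\geq d$, and
$h(y)\leq2+(d-2)\varphi$ for $y\neq y_0$. Therefore
\[
  0\leq\frac2d+\Big(1-\frac2d\Big)v^{1.01}-v .
\]
The right-hand side is a convex function of $v$ that vanishes at $1$ and, for
large $d$, is negative at $3/d$. Since $v<1$, we conclude that $v<3/d$.

It follows that $\zeta\leq d^{-0.9(t-2)}$ and $\varphi\leq d^{-0.9Q}$. As
$(s-1)(t-1)\leq\min\{2t^2,3Q\}$, we obtain
\begin{equation}\label{eq:contraction}
  (s-1)(t-1)(2\zeta+d\varphi)=o(1).
\end{equation}

\paragraph{Step 5. In case (II) the vector $f$ is radial.}
Say that two lines other than $y_0$ have the same type if both meet $y_0$ or
neither does. Let $\Omega$ be the maximum of $|h(y)-h(y')|$ over lines of the
same type.

Let $x,x'$ be both on $y_0$ or both off $y_0$. The lines other than $y_0$
through $x$ can be matched with those through $x'$ so that types are
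preserved. At least $d-1$ of them meet $y_0$, and $h\geq1$ on these. So the
$\ell^{t-1}$-norms of $h$ on the two families are at least $(d-1)^{1/(t-1)}$
and differ by at most $d^{1/(t-1)}\Omega$. Up to a common factor,
$\Sigma(x)$ and $\Sigma(x')$ are the $(t-1)$th powers of these norms. Hence
\[
  |\log\Sigma(x)-\log\Sigma(x')|\leq2(t-1)\,\Omega .
\]
In the range $\Sigma\leq\zeta$, the derivative of $f$ with respect to
$\log\Sigma$ is at most $2(s-1)\zeta$ on $y_0$ and at most $(s-1)\varphi$ off
$y_0$. Two lines of the same type have the same number of points on $y_0$,
and this number is at most one. Summing $f$ along them, we get
\[
  \Omega\leq2(s-1)(t-1)(2\zeta+d\varphi)\,\Omega .
\]
By~\eqref{eq:contraction}, $\Omega=0$. Thus $f$ is constant on $y_0$ and is a
smaller constant off $y_0$.\qed

\subsection{Proof of Theorem~\ref{t:planes}}
\paragraph{The norm.}
Let $f$ equal $1$ on a line $y_0$ and $u$ elsewhere. Then $fM$ equals $d$ at
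$y_0$, equals $1+(d-1)u$ at the $d^2-d$ other lines meeting $y_0$, and equals
$du$ at the remaining lines. So $N_{d,n}(\alpha,\beta)$ is the maximum of
$\|fM\|_t/\|f\|_p$ over radial $f$. Dually, $N_{d,n}(\beta,\alpha)$ is the
maximum of $\|Mg\|_s/\|g\|_q$ over radial $g$. By Proposition~\ref{p:radial},
the larger of the two numbers is $\|M\|_{p,q}$.

\paragraph{The shape.}
By duality we may assume that $\|M\|_{p,q}=N_{d,n}(\alpha,\beta)$. An optimal
$u$ then gives a resonance distribution $\mu_{y_0}$ for every line $y_0$. Its
value on an edge $(x,y)$ depends only on whether $y_0$ equals $y$, meets $y$
at $x$, meets $y$ elsewhere, or misses $y$. The numbers of lines in these
positions are $1$, $d-1$, $(d-1)^2$ and $n-1-d^2+d$ for every edge. So the
average of the $\mu_{y_0}$ is uniform on the edges, and Lemma~\ref{l:duality}
gives $\Scal(X,Y)(\alpha,\beta)=\log\|M\|_{p,q}$. On the rest of the square
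the shape is determined by continuity and by the entropies, which depend only
on $d$ and $n$.

\paragraph{Homogeneous examples.}
Let $(F,+,\circ)$ be a finite semifield, that is, a finite division ring that
need not be associative. Join $(x_1,x_2)\in F^2$ to $(y_1,y_2)\in F^2$ when
$x_2+y_2=x_1\circ y_1$. This is a biaffine plane obtained from the projective
plane over $F$. For $r\in F$, the maps sending $(x_1,x_2;y_1,y_2)$ to
\begin{gather*}
  (x_1+r,\,x_2;\;y_1,\,y_2+r\circ y_1),\qquad
  (x_1,\,x_2+x_1\circ r;\;y_1+r,\,y_2),\\
  (x_1,\,x_2+r;\;y_1,\,y_2-r)
\end{gather*}
are automorphisms of the graph, and they generate a group transitive on the
edges. The projective plane is recovered from the graph by adjoining the
parallel classes of lines and of points, together with one incident point and
line.

For every $k\geq4$ there is a non-associative semifield of order $2^k$, and
its projective plane is not Desarguesian~\cite{Knu65}. Its graph and the
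graph of the field of order $2^k$ are therefore homogeneous and not
isomorphic. They have the same shape once $2^k\geq d_0$.\qed

\end{document}
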